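# Wireless Compressive Sensing at the Optimal Delay with Polylogarithmically Many Active Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ energy harvesting sensors reports a $k$-sparse field to a fusion center over a Rayleigh-fading multiple-access channel. If all sensors transmit in every slot, $O(k\log(n/k))$ slots give the restricted isometry property (RIP), and this order is optimal. Existing guarantees require more slots when transmissions are rare. We show that this loss is avoidable. For the Fourier basis, and for every other bounded orthonormal basis, the optimal number of slots suffices at every sparsity level when only polylogarithmically many sensors are active per slot. For $k=o(n)$, even the leading constant of the standard Gaussian bound is retained. The guarantee extends to independent sensor powers with an arbitrary common distribution, provided that enough sensors have energy and the strongest ones limit their power. It yields an order-optimal system delay with an efficient decoder. The number of active sensors cannot be reduced below order $\log k$ in general.

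## I. Introduction

Concurrent transmissions add up in a wireless channel. A fusion center (FC) therefore receives one random linear measurement of the sensor data in each slot, and can recover a sparse field by compressive sensing (CS). Two resources are consumed. The number of slots determines the *system delay*. The number of transmissions determines how often the sensors must power their radios, which is a serious constraint when they live on harvested energy.

Yang, Tan, Ho, Ting and Guan [1] proposed that each sensor transmit with probability $p$, at a power adapted to its energy. They proved that the RIP holds with

$$
m=O\left(\frac{1}{p^2}\,\frac{\rho_{\max}(k)}{\rho_{\min}(k)}\,k\log\frac nk\right)
$$

slots, where the restricted eigenvalues $\rho_{\max}(k)$ and $\rho_{\min}(k)$ reflect the inhomogeneity of the signal-to-noise ratios (SNRs). They also argued that this ratio is close to one for truncated Gaussian powers and $k\ll\sqrt n$. General sub-Gaussian estimates [2] improve $p^{-2}$ to $p^{-1}\log(2/p)$, and recovery of a fixed signal under sparse transmissions is studied in [3]. These RIP bounds suggest that fewer transmissions must be paid for with a longer delay. They exceed $n$ for all but very small $k$ when $p=\mathrm{polylog}(n)/n$.

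The same question appears in the theory of structured random matrices. One active sensor per slot corresponds to a subsampled Fourier matrix, for which $O(k\log^2k\log n)$ rows suffice [4], [5]. For the Walsh basis, an extra factor $\log k$ over the Gaussian rate is then necessary [6].

The closest work to ours is by Nelson, Price and Wootters [7]. They combined polylogarithmically many Fourier rows in each measurement and obtained $O(k\log n\log^2(k\log n))$ rows. They asked how sparse the combining matrix can be while the number of rows stays small, and Haviv and Regev [5] asked whether such combining can reduce the row count further. The general theory in [8] also loses logarithmic factors.

The optimal row count is known for the transform of Ailon and Chazelle [9] when the number of nonzeros per row is polynomial in $k$. It is also known for fast transforms with $k$ up to about $\sqrt n$ [10], [11], but these do not restrict a measurement to a few sensors.

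This paper makes three contributions.

1. We prove that $m=O(k\log(en/k))$ slots suffice with polylogarithmically many active sensors per slot, for all $k$. The factor $p^{-2}$ in [1] thus disappears down to $p=\mathrm{polylog}(n)/n$, and all the extra logarithms in the row count of [7] are removed.
2. For $k=o(n)$, we show that the restricted singular values obey the standard bound for dense Gaussian matrices, including its leading constant.
3. We extend these guarantees to arbitrary distributions of the sensor powers, and we determine the resulting system delay up to a constant factor.

Sections II and III describe the model and the transmission scheme. Section IV states the results, Section V concludes, and Section VI contains the proofs.

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The letters $C,c,c_1,c_2,\dots$ denote positive absolute constants, and $C,c$ may change from line to line. The Euclidean norm of the $k$ largest entries of $z$ is $\|z\|_{(k)}$.

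## II. System Model

The sensor data form a vector $\Psi x\in\mathbb C^n$, where $\Psi$ is unitary and $x$ is $k$-sparse. The coherence of the basis is

$$
\mu=\sqrt n\,\max_{j,l}|\Psi_{jl}|.
$$

It equals one for the Fourier and Walsh bases, and is at most $\sqrt2$ for the cosine basis.

In slot $i$, sensor $j$ reaches the FC with power $P_{ij}\ge0$ before fading. The value $P_{ij}=0$ means that the sensor is silent. After $m$ slots, the FC holds

$$
y=Z\Psi x+e,\qquad Z_{ij}=\sqrt{P_{ij}}\,g_{ij}.
$$

Here $g_{ij}\sim\mathcal{CN}(0,1)$ and $e_i\sim\mathcal{CN}(0,N_0)$. All of the variables $P_{ij}$, $g_{ij}$ and $e_i$ are independent, and the law of $P_{ij}$ depends only on $j$. As in [1], the FC knows $Z$.

The mean received power of sensor $j$ is $\gamma_j=\mathbb EP_{ij}$. Its harvesting rate and path loss impose a budget $\gamma_j\le\gamma_j^\circ$. We put

$$
P_{\rm ave}=\frac1n\sum_j\gamma_j,\qquad {\rm SNR}_{\rm ave}=\frac{P_{\rm ave}}{N_0}.
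$$

## III. Energy-Aware Sparse Access

### A. Transmission Scheme

Our only requirement is that no single transmission carries much of the mean power of a slot.

**Definition 1.** A scheme is *$d$-diffuse* if $P_{ij}\le nP_{\rm ave}/d$ almost surely for all $i,j$.

The scheme of [1] has $P_{ij}=\gamma_j/p$ with probability $p$, and $P_{ij}=0$ otherwise. It is $d$-diffuse with $d=pnP_{\rm ave}/\max_j\gamma_j$. For equal powers, $d=pn$ is the mean number of active sensors.

For unequal powers, it is more economical to adapt the probability to the available energy. In *proportional access*, sensor $j$ transmits with probability

$$
p_j=\frac{d\,\gamma_j}{nP_{\rm ave}}
$$

and arrives with power $nP_{\rm ave}/d$ when it does. This is feasible when all $p_j\le1$. The scheme is $d$-diffuse, and on average exactly $d$ sensors are active per slot.

### B. Equivalent Normalized Signal Model

Let $\Gamma=\mathrm{diag}(\sqrt{\gamma_1},\dots,\sqrt{\gamma_n})$ and

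$$
A=\frac{Z\Psi}{\sqrt{mP_{\rm ave}}},\qquad \Sigma=\frac{\Gamma\Psi}{\sqrt{P_{\rm ave}}}.
$$

The rescaled observation is $\tilde y=Ax+\tilde e$, with noise variance $1/(m\,{\rm SNR}_{\rm ave})$. We have $\mathbb E\|Ax\|_2^2=\|\Sigma x\|_2^2$.

Let $\rho_{\max}(k)$ and $\rho_{\min}(k)$ be the maximum and minimum of $\|\Sigma x\|_2^2$ over $k$-sparse unit vectors. Assume $\rho_{\min}(k)>0$ and set

$$
\kappa=\frac{\rho_{\max}(1)}{\rho_{\min}(k)}.
$$

Since $\|\Sigma\|_F^2=n$, we have $\rho_{\min}(k)\le1\le\rho_{\max}(1)$. Equal powers give $\kappa=1$.

## IV. Main Results

### A. Restricted Isometry Property

**Theorem 1.** Let $1\le k\le n$ and $\beta\in(0,1)$. Suppose that the scheme is $d$-diffuse and that

$$
d\ge c_1\mu^4\log^{11}(mn),\tag{1}
$$

$$
m\ge c_2\,\kappa\,\beta^{-2}\,k\log\frac{en}{k}.\tag{2}
$$

Then, with probability at least $1-c_3n^{-2}$, every $k$-sparse $x\in\mathbb C^n$ satisfies

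$$
(1-\beta)\|\Sigma x\|_2^2\le\|Ax\|_2^2\le(1+\beta)\|\Sigma x\|_2^2.
$$

*Proof:* See Section VI-B.

Condition (2) involves neither the transmit probabilities nor the coherence. When $\kappa=O(1)$, it is the condition known for dense Gaussian matrices. The next result identifies the leading constant.

**Theorem 2.** Consider a sequence of systems with $n\to\infty$ such that

$$
\frac kn\to0,\qquad \kappa\to1,\qquad \frac{d}{\mu^4\log^{11}(mn)}\to\infty,\qquad \sqrt{\frac{k\log(n/k)}{m}}\to\alpha\in(0,1).
$$

For every $\varepsilon>0$, with probability tending to one, all $k$-sparse $x$ satisfy

$$
(1-\alpha-\varepsilon)\|\Sigma x\|_2\le\|Ax\|_2\le(1+\alpha+\varepsilon)\|\Sigma x\|_2.
$$

*Proof:* See Section VI-C.

*Remark 1 (Comparison with dense access).* The interval $1\pm\alpha$ is the complex version of the Gaussian bound of Candès and Tao [12]. Finer Gaussian estimates exist [13], and we do not claim to match those.

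*Remark 2 (Some concurrency is necessary).* Take the Walsh basis, equal powers and $p=d/n$. Each sensor transmits at least once with probability at most $md/n$, independently of the others. Let $k$ be a power of two such that $k$ and $n/k$ both exceed a sufficiently large power of $\log n$. By [6], a random selection of at most $ck\log k\log(n/k)$ Walsh rows on average has a $k$-sparse null vector with probability $1-o(1)$. Hence $m=O(k\log(n/k))$ requires $d=\Omega(\log k)$.

*Remark 3 (Why a union bound fails).* A $k$-sparse Walsh expansion can vanish on all but $n/k$ sensors. All slots miss such a field with probability about $e^{-md/k}$. At the optimal $m$, this is far larger than $\binom nk^{-1}$ when $k\gg d$. The usual proof through concentration for each fixed vector is therefore unavailable.

We instead separate the highest peaks of the field within each slot. Their chaining complexity is small enough that the chaos bound of [14], also used in [7], costs nothing. The remaining part behaves like a Gaussian measurement outside a few exceptional slots. Treating a few large rows separately is familiar from covariance estimation [15]. The main new estimate is Lemma 5, which controls the exceptional slots at all scales together without a logarithmic loss in the main term.

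*Remark 4 (Complexity).* With proportional access and the Fourier basis, $A$ and $A^*$ can be applied in $O(n\log n+md)$ expected operations. At constant $\beta$ and $\kappa$, this is near-linear in $n$ for every $k$.

### B. Achievable System Delay

Let $D(\epsilon)$ be the least number of slots for which, with probability greater than $1/2$ over $Z$, some decoder achieves $\mathbb E_e\|\hat x-x\|_2^2\le\epsilon$ for every $k$-sparse $x$.

**Corollary 1.** Suppose that $3k\le n$ and $0.9\le\rho_{\min}(3k)\le\rho_{\max}(3k)\le1.1$. If (1) holds and

$$
m\ge c_4\,k\log\frac{en}{k}\,\max\left\{1,\frac1{\epsilon\,{\rm SNR}_{\rm ave}}\right\},
$$

then, with probability at least $1-c_3n^{-2}$ over $Z$, iterative hard thresholding achieves mean-squared error at most $\epsilon$ for every $k$-sparse $x$. Conversely, every scheme of Section II satisfies

$$
D(\epsilon)\ge \frac{c\,k\log(n/k)}{\epsilon\,{\rm SNR}_{\rm ave}}.
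$$

*Proof:* Theorem 1 with $\beta=0.1$ shows that the restricted isometry constant of $A$ of order $3k$ is at most $1/4$. We follow the analysis of [16].

Start from $x^0=0$, and let $x^{t+1}$ keep the $k$ largest entries of $v=x^t+A^*(\tilde y-Ax^t)$. If $S$ is the union of the supports of $x$ and $x^{t+1}$, then

$$
\|x^{t+1}-x\|_2\le2\|(v-x)_S\|_2\le\tfrac12\|x^t-x\|_2+2\|A^*\tilde e\|_{(2k)}.
$$

Thus $\|x^t-x\|_2\le2^{-t}\|x\|_2+4\|A^*\tilde e\|_{(2k)}$. By (4) below,

$$
\mathbb E_e\|A^*\tilde e\|_{(2k)}^2\le \frac{Ck\log(en/k)}{m\,{\rm SNR}_{\rm ave}}.
$$

It therefore suffices to take $t\ge\log_2(2\|x\|_2/\sqrt\epsilon)$.

For the converse, Candès and Davenport [17] show that a fixed matrix $M$ with $n$ columns has minimax error at least $c\,nN_0k\log(n/k)/\|M\|_F^2$. Apply this to real signals, stacking the real and imaginary parts of $Z\Psi$. By Markov's inequality, $\|Z\Psi\|_F^2\le2mnP_{\rm ave}$ with probability at least $1/2$. ∎

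For $\epsilon\le1/{\rm SNR}_{\rm ave}$, the two bounds agree up to a constant. In this range, activating more sensors at the same average power cannot improve the order of the delay.

### C. Effect of Inhomogeneity

Now let the budgets $\gamma_j^\circ$ be i.i.d. with an arbitrary law on $[0,\infty)$. The law may have an atom at zero and need not have any finite moment. The sensors use a common cap $\tau>0$, so that $\gamma_j=\min(\gamma_j^\circ,\tau)$. Define

$$
K=\frac{n\,\mathbb E\min(\gamma_1^\circ,\tau)}{\tau}.
$$

**Theorem 3.** Let $n\ge16$ and $t\in(0,1)$. If $K\ge c_5t^{-2}\mu^2k\log^4n$, then with probability at least $1-n^{-2}$,

$$
1-t\le\rho_{\min}(k)\le\rho_{\max}(k)\le1+t,
$$

and proportional access is feasible for every $d\le K/2$.

*Proof:* See Section VI-D.

*Remark 5.* As $\tau$ decreases to zero, $K$ increases to $n\,\mathbb P(\gamma_1^\circ>0)$. For a bounded basis, the RIP is therefore attainable in $O(k\log(en/k))$ slots whenever $k\,\mathrm{polylog}(n)$ sensors are expected to have any energy. The SNR in Corollary 1 is the SNR after capping. For a fixed law with finite positive mean and a required $K=o(n)$, the cap may tend to infinity, and the loss in SNR is a factor $1-o(1)$.

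## V. Conclusion

For fields that are sparse in a bounded orthonormal basis, polylogarithmically many transmitters per slot achieve the same order of delay as the whole network. This holds at every sparsity level for equal powers, and for arbitrary power distributions when enough sensors have energy.

We have not determined the least concurrency that suffices. For the Walsh basis it lies between $\log k$ and $\log^{11}(mn)$, and the dependence on $\mu$ in (1) has not been optimized. The cost of acquiring channel knowledge is outside our model.

## VI. Proofs of Main Results

### A. Preliminaries

By enlarging $c_3$, we may assume $n\ge16$. Regard $f_x=\sqrt n\,\Psi x$ as a function on $[n]$. It satisfies $\|f_x\|_\infty\le\mu\|x\|_1$.

If $\xi_a\in[0,1]$ are independent and $s>0$, then

$$
\mathbb E\exp\Big(s\sum_a\xi_a\Big)\le\exp\Big((e^s-1)\sum_a\mathbb E\xi_a\Big).\tag{3}
$$

If $z_1,\dots,z_n$ are centered circular Gaussians with variances at most $v$, not necessarily independent, then

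$$
\mathbb E\|z\|_{(k)}^2\le2vk\log(2n/k).\tag{4}
$$

Indeed, convexity gives $\exp(\|z\|_{(k)}^2/(2vk))\le k^{-1}\sum_l\exp(|z_l|^2/(2v))$, and each summand has mean at most two.

The next two lemmas are the Maurey and Rudelson–Vershynin estimates [4] in the form we need. In both, $\ell\ge\log n$, and $\mathcal T$ is a set of $k$-sparse vectors satisfying $\mu\sqrt k\,\|x\|_2\le B$. Let $N(\eta)$ be the size of a smallest $\eta$-net contained in $\mathcal T$ for the distance $\|f_x-f_{x'}\|_\infty$.

**Lemma 1.** For $0<\eta\le B$, we have $\log N(\eta)\le C\ell^2B^2/\eta^2$. Moreover,

$$
\int_0^\infty\sqrt{\log N(\eta)}\,d\eta\le C\ell^2B.
$$

*Proof:* Each $x\in\mathcal T$ is a convex combination of the $4n$ vectors $\sqrt2(B/\mu)\zeta e_l$, where $\zeta^4=1$ and $e_l$ is a coordinate vector. Average $M=\lceil C\ell B^2/\eta^2\rceil$ independent samples from this combination. By Hoeffding's inequality and a union bound over $[n]$, some such average is within $\eta/2$ of $x$. There are at most $(4n)^M$ averages. Moving the centers into $\mathcal T$ proves the first claim.

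Use this bound in the integral for $\eta\ge B/\sqrt k$. For smaller $\eta$, use the volume bound $N(\eta)\le\binom nk(CB/\eta)^{2k}$. The two ranges contribute at most $C\ell^2B$ and $C\sqrt\ell\,B$. ∎

**Lemma 2.** Let finitely many $\xi_a\in[0,1/d]$ be independent, and let $j_a\in[n]$ be fixed. Suppose that $\sum_a\mathbb E\xi_a|f_x(j_a)|^2=M$ for all $x\in\mathcal T$. With probability at least $1-n^{-2}$,

$$
\Delta:=\sup_{x\in\mathcal T}\Big|\sum_a\xi_a|f_x(j_a)|^2-M\Big|\le C\left(\ell^2B\sqrt{\frac Md}+\frac{\ell^4B^2}{d}\right).
$$

*Proof:* Symmetrize with independent signs. For $x,x'\in\mathcal T\cup\{0\}$,

$$
\sum_a\xi_a^2\big(|f_x(j_a)|^2-|f_{x'}(j_a)|^2\big)^2\le\frac4d(M+\Delta)\|f_x-f_{x'}\|_\infty^2.
$$

Dudley's inequality with its Gaussian tail bound [18, Sec. 8.1] and Lemma 1 give, for $r=2\ell$,

$$
\|\Delta\|_{L^r}\le Cd^{-1/2}(\ell^2B+\sqrt r\,B)\,(M+\|\Delta\|_{L^r})^{1/2}.
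$$

Solve for $\|\Delta\|_{L^r}$ and apply Markov's inequality. ∎

**Lemma 3** ([14, Theorem 3.1], combined with Dudley's bound). Let $\mathcal V$ be a set of matrices with Frobenius norms at most $F$ and operator norms at most $U$. Let $J$ bound its entropy integral in the operator norm. For a standard real or complex Gaussian vector $g$ and $t>0$,

$$
\sup_{V\in\mathcal V}\big|\|Vg\|_2^2-\|V\|_F^2\big|\le C\big(J(J+F)+FU\big)+t
$$

except with probability at most

$$
2\exp\left(-c\min\left\{\frac{t^2}{U^2(J+F)^2},\frac t{U^2}\right\}\right).
$$

### B. Proof of Theorem 1

Put

$$
\ell=\log(mn),\qquad w^2=\kappa k\log\frac{en}k,\qquad B=\mu\sqrt{\kappa k},\qquad \theta=\frac1{\mu\ell^2}.
$$

Note that $w^2\ge\log n$. Steps 1–4 use only (1) and $w^2\le m$.

Let $\mathcal T$ be the set of $k$-sparse $x$ with $\|\Sigma x\|_2=1$. Then $\mu\sqrt k\,\|x\|_2\le B$ on $\mathcal T$. On each support of size $k$, choose a $1/4$-net of $\mathcal T$ in the norm $\|\Sigma\cdot\|_2$. The union $\mathcal N$ of these nets satisfies

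$$
|\mathcal N|\le\binom nk9^{2k}\le e^{6w^2}.
$$

Define

$$
\omega_{ij}=\frac{P_{ij}}{nP_{\rm ave}}\in[0,1/d],\qquad \pi_j=\mathbb E\omega_{ij}.
$$

We treat $\omega_i$ and $\pi$ as measures on $[n]$, and write $\omega_i(F)=\sum_j\omega_{ij}F(j)$. The measure $\pi$ is a probability measure, and $\pi(|f_x|^2)=1$ on $\mathcal T$.

For an array $v=(v_1,\dots,v_m)$ of functions on $[n]$, set

$$
(Gv)_i=\sum_j\sqrt{\omega_{ij}}\,g_{ij}v_i(j),\qquad \sigma_i(v)^2=\omega_i(|v_i|^2),\qquad \sigma(v)^2=\sum_i\sigma_i(v)^2.
$$

Let $u=u(x)$ be the array whose rows all equal $f_x$. Then $Gu=\sqrt m\,Ax$. Lemma 2 and (1) give, with probability at least $1-n^{-2}$,

$$
|\sigma(u)^2-m|\le\sqrt{m\kappa k}\le m\qquad(x\in\mathcal T).\tag{5}
$$

**Step 1: Splitting each slot.** Let $L$ be the power of two in $[4/\theta,8/\theta)$. Define

$$
q_i(x)=\min\{q\ge L:\ \omega_i(|f_x|>q)\le\theta^2\}.
$$

Then $q_i\le\max(B,L)$ and $|q_i(x)-q_i(x')|\le\|f_x-f_{x'}\|_\infty$.

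Let $[z]_Q$ be the projection of $z\in\mathbb C$ onto the disc of radius $Q$. For $q=(1+t)2^a$, with $a$ an integer and $0\le t<1$, put

$$
\phi_q(z)=(1-t)[z]_{2^{a+1}}+t[z]_{2^{a+2}}.
$$

This function is $1$-Lipschitz in $z$ and $2$-Lipschitz in $q$. It equals $z$ when $|z|\le q$. In all cases it is a multiple of $z$ by a number in $[0,1]$, and its modulus is at most $4q$.

Split $u=b+h$ into a *body* and *peaks*:

$$
b_i=\phi_{q_i}(f_x),\qquad h_i=f_x-b_i.
$$

The splitting depends on $x$ and $\omega$, but not on $g$.

**Step 2: The peaks.** The support of $h_i$ has $\omega_i$-mass at most $\theta^2$. Also, $\|h_i(x)-h_i(x')\|_\infty\le4\|f_x-f_{x'}\|_\infty$. Therefore

$$
\max_i\sigma_i\big(h(x)-h(x')\big)\le6\theta\|f_x-f_{x'}\|_\infty,\qquad \max_i\sigma_i(h(x))\le\theta B.
$$

Condition on $\omega$ satisfying (5). The linear map $g\mapsto Gv$ has operator norm $\max_i\sigma_i(v)$ and Frobenius norm $\sigma(v)$. By Lemma 1, we may apply Lemma 3 with

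$$
J=C\theta\ell^2B=C\sqrt{\kappa k},\qquad U=\ell^{-2}\sqrt{\kappa k},\qquad F=\sqrt{2m}.
$$

Taking $t=C\sqrt{m\kappa k}$ gives, with probability at least $1-2n^{-2}$,

$$
\big|\|Gh\|_2^2-\sigma(h)^2\big|\le C\sqrt{m\kappa k}\qquad(x\in\mathcal T).\tag{6}
$$

**Step 3: Few slots are heavy.** Call slot $i$ *light* for $x$ if $q_i(x)=L$ and $\sigma_i(b)\le3$. Otherwise call it *heavy*.

**Lemma 4.** With probability at least $1-Cn^{-2}$, we have $\omega_i([n])\le4$ for all $i$, and every $x\in\mathcal N$ satisfies

$$
\sum_{i\ {\rm heavy}}q_i(x)^2\le\frac{C\mu^4\ell^8w^2}{d}\le\frac{w^2}{\ell^3}.\tag{7}
$$

*Proof:* Suppose that $F:[n]\to[0,1]$ has $\pi(F)\le t/4$, where $dt\ge4\ell$. By (3) with $s=1$,

$$
\mathbb P(\omega_i(F)>t)\le e^{-dt/2}.
$$

Taking $F=1$ and $t=4$ proves the first assertion.

The probability that $\omega_i(F)>t$ in at least $r$ slots is at most $m^re^{-rdt/2}\le e^{-rdt/4}$. Now consider a family of at most $e^H$ such functions. With probability at least $1-e^{-H'}$, each of them exceeds $t$ in at most

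$$
\frac{4(H+H')}{dt}\tag{8}
$$

slots.

First consider heavy slots with $q_i=L$. There $b_i=[f_x]_{2L}$. Apply (8) to the functions $|[f_x]_{2L}|^2/(4L^2)$, $x\in\mathcal N$, with $t=9/(4L^2)$ and $H'=2\log n$. There are at most $CL^2w^2/d$ such slots. They contribute at most $CL^4w^2/d\le C\mu^4\ell^8w^2/d$ to (7).

Next consider slots with $Q<q_i\le2Q$, where $Q=2^aL<B$ and $a\ge0$. For these, $\omega_i(|f_x|>Q)>\theta^2$. Choose $x'$ in a fixed smallest $(Q/2)$-net of $\mathcal T$ with $\|f_x-f_{x'}\|_\infty\le Q/2$. Then

$$
\omega_i(|f_{x'}|>Q/2)>\theta^2,\qquad \pi(|f_{x'}|>Q/2)\le4/L^2\le\theta^2/4.
$$

Apply (8) to these indicator functions, with $t=\theta^2$ and $H'=3\ell$. By Lemma 1, there are at most $C\ell^2B^2/(Q^2\theta^2d)$ such slots. There are at most $C\ell$ values of $Q$, so their total contribution is at most

$$
\frac{C\ell^3B^2}{\theta^2d}=\frac{C\mu^4\ell^7\kappa k}{d}.\qquad∎
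$$

**Step 4: The contribution of heavy slots.** The next lemma allows the slots and their clipping levels to be chosen after the whole matrix has been seen.

**Lemma 5.** With probability at least $1-n^{-2}$, the following holds for all $x\in\mathcal T$, all $I\subset[m]$, and all powers of two $Q_i\in[1,(mn)^3]$:

$$
\left(\sum_{i\in I}\Big|\sum_j\sqrt{\omega_{ij}}\,g_{ij}[f_x(j)]_{Q_i}\Big|^2\right)^{1/2}\le Cw+C\ell^{3/2}\Big(\sum_{i\in I}Q_i^2\Big)^{1/2}.
$$

*Proof:* We discretize a dual vector, bound the mean of the resulting supremum, and then bound its fluctuations.

*(a) Templates.* For every $v\in\mathbb C^I$ there is $y$ with $\|y\|_2\le1$ and $\mathrm{Re}\sum_i\bar y_iv_i\ge\|v\|_2/4$, whose nonzero entries have the form

$$
\zeta2^{-a},\qquad \zeta^4=1,\qquad a\in\mathbb Z,\quad 0\le a\le\log_2(4\sqrt m).
$$

To obtain it, normalize $v$, discard entries of modulus below $1/(2\sqrt m)$, round the remaining moduli down, and round the phases.

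A *type* is a pair consisting of such a nonzero value and a clipping level. There are at most $C\ell^2$ types. A *template* is a list of types $(y_t,Q_t)_{t\le R}$, with $R\le m$ and $\sum_t|y_t|^2\le1$, sorted so that

$$
a_t=|y_t|Q_t
$$

is nonincreasing. Ties are broken by a fixed ordering of the types. A template is determined by the multiplicities of its types, so there are at most $e^{C\ell^3}$ templates. A template does not record which slots are used.

Fix a template and distinct slots $i_1,\dots,i_R$. Define

$$
X_x=\mathrm{Re}\sum_{t\le R}\bar y_t\sum_j\sqrt{\omega_{i_tj}}\,g_{i_tj}[f_x(j)]_{Q_t},\qquad Y=\sup_{x\in\mathcal T}X_x.
$$

It suffices to bound $Y$ simultaneously for all these choices.

*(b) The mean.* Given $\omega$, the process $X_x$ is Gaussian. Removing the clipping can only increase the variances of its increments. Without clipping, it equals $\mathrm{Re}\sum_lz_lx_l$, where $z_l$ is a circular Gaussian with variance

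$$
v_l=\sum_t|y_t|^2\sum_j\omega_{i_tj}\,n|\Psi_{jl}|^2.
$$

The summands here are independent and at most $\mu^2/d$, and $\mathbb Ev_l\le\rho_{\max}(1)$. Thus (3) gives, for every $s>0$,

$$
\mathbb E\max_lv_l\le\frac{e^s-1}{s}\rho_{\max}(1)+\frac{\mu^2\log n}{sd}.\tag{9}
$$

For $s=1$, the right side is at most $3\rho_{\max}(1)$. The Sudakov–Fernique inequality [18, Sec. 7.2] and (4) now yield

$$
\mathbb EY\le\rho_{\min}(k)^{-1/2}\,\mathbb E\|z\|_{(k)}\le3w.
$$

*(c) The fluctuations.* Let $Y_t$ be the conditional expectation of $Y$ given the variables $(\omega,g)$ in slots $i_1,\dots,i_t$. The slots are i.i.d. Hence, for a fixed template, *$Y_t$ does not depend on the choice of $i_{t+1},\dots,i_R$.*

Reveal the pairs $(\omega_{i_tj},g_{i_tj})$ one at a time. Deleting one summand changes $Y$ by at most

$$
W=a_t\sqrt{\omega_{i_tj}}\,|g_{i_tj}|.
$$

The corresponding martingale difference $D$ therefore satisfies $|D|\le W+\mathbb EW$. If $0\le\lambda a_t\le\sqrt d$, then $\lambda|D|\le|g_{i_tj}|+1$, and

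$$
\mathbb E[e^{\lambda D}\mid\text{past}]
\le1+\lambda^2\,\mathbb E\big[(W+\mathbb EW)^2e^{|g_{i_tj}|+1}\big]
\le\exp(C\lambda^2a_t^2\pi_j).
$$

Since $\sum_j\pi_j=1$, the conditional moment generating function of $Y_t-Y_{t-1}$ is at most $\exp(C\lambda^2a_t^2)$.

For a power of two $r\le R$, put $r'=\min(2r-1,R)$ and $\lambda=\ell^{3/2}/a_r$. This choice is admissible for all $t\ge r$, because $a_t\le a_r$ and $\ell^3\le d$. We obtain

$$
\mathbb P\big(Y_{r'}-Y_{r-1}>C'\ell^{3/2}ra_r\big)\le e^{-(C'-C)\ell^3r}.
$$

This event depends only on the template and the first $r'$ slot labels. There are at most $e^{C\ell^3}m^{2r}$ such choices. For a sufficiently large $C'$, none of these events occurs, for any $r$, with probability at least $1-n^{-2}$.

By monotonicity and the Cauchy–Schwarz inequality,

$$
\sum_{r=1,2,4,\dots}ra_r\le2\sum_ta_t\le2\Big(\sum_tQ_t^2\Big)^{1/2}.
$$

Summing over the blocks gives, for all templates and all choices of slots,

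$$
Y\le\mathbb EY+C\ell^{3/2}\Big(\sum_tQ_t^2\Big)^{1/2}.\tag{10}
$$

Together with (a) and (b), this proves the lemma. ∎

Write $b=b^{\rm light}+b^{\rm heavy}$ according to the slots. Each $(Gb)_i$ is a convex combination of two sums clipped at powers of two that are at most $4q_i$. In each heavy slot, select the sum with the larger modulus and apply Lemma 5. Also use $\sigma_i(b)^2\le16q_i^2\,\omega_i([n])$. Lemma 4 then gives

$$
\|Gb^{\rm heavy}\|_2\le Cw,\qquad \sigma(b^{\rm heavy})\le8w\ell^{-3/2}\qquad(x\in\mathcal N).\tag{11}
$$

**Step 5: The light slots.** We use a self-normalized bound, because the peaks can have large variance even in a light slot.

**Lemma 6.** Let $X,V$ be centered jointly circular Gaussians with $\mathbb E|X|^2\le9$. For every real $\lambda$,

$$
\mathbb E\exp\Big(\lambda\big(\mathrm{Re}\,\bar XV-\mathbb E\,\mathrm{Re}\,\bar XV\big)-12\lambda^2\big(|V|^2+\mathbb E|V|^2\big)\Big)\le1.
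$$

*Proof:* Write $V=s\xi$ and $X=a\xi+a'\xi'$, where $s\ge0$, the variables $\xi,\xi'$ are independent standard circular Gaussians, and $|a|^2+|a'|^2\le9$. Averaging over $\xi'$ contributes a factor at most $\exp(9\lambda^2|V|^2/4)$.

Put $t=\lambda s\,\mathrm{Re}\,a$, so that $t^2\le9\lambda^2s^2$. The expectation is at most

$$
\mathbb E\exp\big(t(|\xi|^2-1)-t^2(|\xi|^2+1)\big)=\frac{e^{-t-t^2}}{1-t+t^2}\le1.
$$

For $t\ge0$, the last inequality follows from $e^{-t}\le1-t+t^2/2$. For $t<0$, it follows from $\log(1-t)\ge-t-t^2/2$. ∎

Let $r=h+b^{\rm heavy}$, so that $u=r+b^{\rm light}$. By (5), (6) and (11),

$$
\big|\|Gr\|_2^2-\sigma(r)^2\big|\le Cw\sqrt m,\qquad \|Gr\|_2^2\le Cm.\tag{12}
$$

With $v=u+r$, we have

$$
\|Gu\|_2^2-\|Gr\|_2^2=\sum_i\mathrm{Re}\,\overline{(Gb^{\rm light})_i}\,(Gv)_i.
$$

Given $\omega$, the summands are independent, Lemma 6 applies to each of them, and the sum has mean $\sigma(u)^2-\sigma(r)^2$.

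Take $\lambda=\pm w/\sqrt m$. Markov's inequality and a union bound over $\mathcal N$ show that, with probability at least $1-2e^{-2w^2}\ge1-2n^{-2}$,

$$
\Big|\|Gu\|_2^2-\|Gr\|_2^2-\sigma(u)^2+\sigma(r)^2\Big|
\le\frac{12w}{\sqrt m}\big(\|Gv\|_2^2+\sigma(v)^2\big)+8w\sqrt m.
$$

Since $|r|\le|u|$ entrywise, $\sigma(v)^2\le8m$. Also, $\|Gv\|_2^2\le2\|Gu\|_2^2+Cm$. Using (5) and (12), we conclude that

$$
\big|\|Gu\|_2^2-m\big|\le Cw\sqrt m+\frac{24w}{\sqrt m}\|Gu\|_2^2.
$$

By (2), we may assume $24w/\sqrt m\le1/2$. It follows that $|\|Ax\|_2^2-1|\le Cw/\sqrt m$ on $\mathcal N$.

On a unit sphere, the supremum of the modulus of a Hermitian form is at most twice its maximum on a $1/4$-net. Apply this on each support, with the norm $\|\Sigma\cdot\|_2$. For sufficiently large $c_2$, the resulting bound is at most $\beta$. ∎

### C. Proof of Theorem 2

Fix a small $\varepsilon>0$. Constants in $O(\varepsilon)$ are absolute, while $C_\varepsilon$, $c_\varepsilon$ and the rates of $o(\cdot)$ may depend on $\varepsilon$. All events used below have probability tending to one. We have $w/\sqrt m\to\alpha$ and $k=o(w^2)$, so the errors in (5) and (6) are $o(m)$.

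The aim is to show that light and heavy slots share one union bound.

**Step 1: A finer splitting.** Take $\mathcal N$ to be a union of $\varepsilon$-nets, with at most $(3/\varepsilon)^{2k}$ points per support. Then $|\mathcal N|\le e^{2w^2}$ for large $n$.

The sum of $Q^2\pi(|f_x|>Q)$ over all powers of two $Q$ is at most $4/3$. Hence, among the first $\lceil\varepsilon^{-2}\rceil$ powers of two $L\ge4/\theta$, there is one with

$$
(2L)^2\pi(|f_x|>2L)\le2\varepsilon^2.
$$

Assign such an $L$ to each $x\in\mathcal N$, and use it in the splitting $u=b+h$. Only boundedly many values of $L$ occur, and (6) holds for each of them.

Now call a slot light if

$$
q_i=L,\qquad \omega_i(|[f_x]_{2L}|^2)\le1+\varepsilon,\qquad (2L)^2\omega_i(|f_x|>2L)\le8\varepsilon^2.
$$

By (3), each of the last two conditions fails with probability at most $\exp(-c_\varepsilon d/L^2)$. The count in Lemma 4 therefore gives

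$$
\sum_{i\ {\rm heavy}}q_i^2\le C_\varepsilon\mu^4\ell^8w^2/d=o(w^2/\ell^3).\tag{13}
$$

Split $b^{\rm light}=b'+b''$, where $b'$ is supported on $\{|f_x|>2L\}$ and $b''$ on its complement. Then $\sigma_i(b')\le3\varepsilon$.

A $\Lambda$-Lipschitz function $\Phi$ of a standard complex Gaussian vector satisfies

$$
\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2\Lambda^2/4},\qquad \mathrm{Var}\,\Phi\le\Lambda^2/2.
$$

A union bound thus gives $\|Gb'\|_2\le3\varepsilon(\sqrt m+2w)\le9\varepsilon\sqrt m$ on $\mathcal N$.

Let $h^{\rm light}$ and $h^{\rm heavy}$ be the restrictions of $h$ to the two classes of slots. Define

$$
M_x^2=\|Gh^{\rm light}\|_2^2+\sigma(b'')^2,
$$

$$
\Delta_1(x)=\|Gb^{\rm heavy}\|_2,\qquad \Delta_2(x)=\|G(h^{\rm light}+b'')\|_2-M_x.
$$

The norms of $G(u-b')$ on the heavy and light slots form a point of $\mathbb R^2$. This point is within $(\Delta_1^2+\Delta_2^2)^{1/2}$ of $(\|Gh^{\rm heavy}\|_2,M_x)$.

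The arrays $h$ and $b''$ have disjoint supports. By (6), the second point has squared length $\sigma(h+b'')^2+o(m)$. By (5), (13) and the bound on $\sigma_i(b')$, this equals $(1+O(\varepsilon))m$. Therefore

$$
\big|\|Gu\|_2-\sqrt m\big|\le(\Delta_1^2+\Delta_2^2)^{1/2}+O(\varepsilon)\sqrt m.\tag{14}
$$

Given $\omega$, the vectors $Gh$ and $Gb''$ are independent. Given also $Gh$, the norm in the definition of $\Delta_2$ is $\sqrt{1+\varepsilon}$-Lipschitz and has second moment $M_x^2$. Its mean is thus within one of $M_x$, and

$$
\mathbb E[e^{\lambda_2\Delta_2(x)}\mid\omega]\le\exp\big(|\lambda_2|+(1+\varepsilon)\lambda_2^2/4\big).\tag{15}
$$

**Step 2: A counting form of Lemma 5.** Let

$$
(\lambda_1,\lambda_2)=2w(\cos\varphi,\sin\varphi),
$$

where $\varphi$ ranges over a fixed finite $\varepsilon$-net contained in $(-\pi/2,\pi/2)$.

In part (a) of Lemma 5, use finer geometric and angular grids and a smaller cutoff, so that the factor $1/4$ becomes $1-\varepsilon$. This requires $C_\varepsilon\ell^2$ types. Replace the supremum by

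$$
Y=\lambda_1^{-1}\log\sum_{x\in\mathcal N}e^{\lambda_1X_x}.
$$

This function of $(X_x)$ is also $1$-Lipschitz in the supremum norm. The proof of (10) applies unchanged, with $C_\varepsilon$ in place of $C$.

The Gaussian interpolation proof of the Sudakov–Fernique inequality [19] shows that $\mathbb EY$ can only increase when the increment variances increase. We may therefore remove the clipping again. Put $v=\max_lv_l$. For $x$ supported on $S$,

$$
\lambda_1\mathrm{Re}\sum_lz_lx_l\le\frac{\|z_S\|_2^2}{(1+\varepsilon)v}+\frac{(1+\varepsilon)v\lambda_1^2}{4\rho_{\min}(k)}.
$$

The case $v=0$ is trivial. Moreover,

$$
\sum_{|S|=k}\exp\frac{\|z_S\|_2^2}{(1+\varepsilon)v}\le\frac1{k!}\left(\sum_l\exp\frac{|z_l|^2}{(1+\varepsilon)v}\right)^k.
$$

Each term of the last sum has conditional mean at most $(1+\varepsilon)/\varepsilon$. Take logarithms, apply Jensen's inequality, and use (9) with $s=\varepsilon$. Since $\kappa\to1$, we get

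$$
\lambda_1\mathbb EY\le k\log\frac{en}k+C_\varepsilon k+(1+O(\varepsilon))\frac{\lambda_1^2}4
\le w^2+\frac{\lambda_1^2}4+O(\varepsilon)w^2.\tag{16}
$$

**Step 3: The joint union bound.** There are only $e^{o(w^2)}$ ways to choose at most $w^2/\ell^3$ slots and a type for each. Fix one such choice, and condition on $\omega$ and on the Gaussians in the chosen slots.

If all chosen slots are heavy for $x$, then $\Delta_2(x)$ depends only on the other Gaussians. By (15), the sum of $e^{\lambda_1X_x+\lambda_2\Delta_2(x)}$ over these $x\in\mathcal N$ has conditional mean at most

$$
\exp\big(\lambda_1Y+|\lambda_2|+(1+\varepsilon)\lambda_2^2/4\big).
$$

By Markov's inequality and a union bound, none of these sums exceeds its bound by a factor $e^{\varepsilon w^2}$.

For a given $x$, choose a template on its heavy slots with $X_x\ge(1-\varepsilon)\Delta_1(x)$, using the clipping levels selected for (11). By (13), it uses at most $w^2/\ell^3$ slots, and the error in (10) is $o(w)$. Together with (16), this gives

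$$
(1-\varepsilon)\lambda_1\Delta_1+\lambda_2\Delta_2\le w^2+\frac{\lambda_1^2+\lambda_2^2}4+O(\varepsilon)w^2=(2+O(\varepsilon))w^2.
$$

Choosing the best $\varphi$ yields $(\Delta_1^2+\Delta_2^2)^{1/2}\le(1+O(\varepsilon))w$.

By (14), $|\|Ax\|_2-1|\le\alpha+O(\varepsilon)$ on $\mathcal N$. Passing from the $\varepsilon$-nets to the spheres adds $O(\varepsilon)$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

### D. Proof of Theorem 3

Put $\bar\gamma=\mathbb E\gamma_1$ and $\xi_j=\gamma_j/(n\bar\gamma)\in[0,1/K]$. Apply Lemma 2 to the $k$-sparse unit vectors, with $M=1$, $B=\mu\sqrt k$, $\ell=\log n$, and $K$ in place of $d$. For sufficiently large $c_5$, with probability at least $1-n^{-2}$,

$$
\left|\frac{\|\Gamma\Psi x\|_2^2}{\bar\gamma}-1\right|\le\frac t3
$$

for all such vectors.

Averaging over the $n$ coordinate vectors gives $|P_{\rm ave}/\bar\gamma-1|\le t/3$. Dividing the two estimates proves the eigenvalue bounds. Finally,

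$$
\gamma_j\le\tau=\frac{n\bar\gamma}K\le\frac{2nP_{\rm ave}}K,
$$

so $p_j\le1$ whenever $d\le K/2$. ∎

## References

[1] G. Yang, V. Y. F. Tan, C. K. Ho, S. H. Ting and Y. L. Guan, "Wireless compressive sensing for energy harvesting sensor nodes," arXiv:1211.1137, 2012.

[2] H. Jeong, X. Li, Y. Plan and Ö. Yılmaz, "Sub-Gaussian matrices on sets: Optimal tail dependence and applications," *Comm. Pure Appl. Math.*, vol. 75, 2022.

[3] T. Wimalajeewa and P. K. Varshney, "Wireless compressive sensing over fading channels with distributed sparse random projections," arXiv:1504.03974, 2015.

[4] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[5] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," arXiv:1507.01768, 2015.

[6] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Walsh matrices," *Discrete Analysis*, 2023.

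[7] J. Nelson, E. Price and M. Wootters, "New constructions of RIP matrices with fast multiplication and fewer rows," arXiv:1211.0986, 2012.

[8] J. Bourgain, S. Dirksen and J. Nelson, "Toward a unified theory of sparse dimensionality reduction in Euclidean space," *Geom. Funct. Anal.*, vol. 25, 2015.

[9] N. Ailon and B. Chazelle, "The fast Johnson–Lindenstrauss transform and approximate nearest neighbors," *SIAM J. Comput.*, vol. 39, 2009.

[10] N. Ailon and H. Rauhut, "Fast and RIP-optimal transforms," arXiv:1301.0878, 2013.

[11] V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith, "Fast and memory-optimal dimension reduction using Kac's walk," arXiv:2003.10069, 2020.

[12] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] J. D. Blanchard, C. Cartis and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Review*, vol. 53, 2011.

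[14] F. Krahmer, S. Mendelson and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, 2014.

[15] R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, "Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles," *J. Amer. Math. Soc.*, vol. 23, 2010.

[16] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[17] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, vol. 34, 2013.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[19] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424, 2005.
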